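# The Capacity of the Unit-Battery Binary Energy Harvesting Channel Is Nowhere Analytic at Harvesting Rates Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacity $C(q)$ of the noiseless binary energy harvesting channel with a unit-sized battery and i.i.d. Bernoulli($q$) energy arrivals. This capacity is given by an optimization over infinite alphabets, and it can be computed to any precision. We show that these descriptions cannot be improved to a finite formula. There is a $q_0<1$ such that every real-analytic function on a subinterval of $(q_0,1)$ agrees with $C$ only on a set of measure zero. Hence no elementary expression, and no optimization of information quantities over fixed finite alphabets, gives the capacity on any subinterval of $(q_0,1)$. Our $q_0$ is extremely close to one. We also determine how far the state leakage upper bound of Tutuncuoglu, Ozel, Yener and Ulukus can be lowered: as $q\to1$, it exceeds the capacity by $(1-q)^{\log_2\frac1{1-q}+O(1)}$. Their extended modulo scheme falls short of the capacity by at most an amount of this form.

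## I. Introduction

In the binary energy harvesting channel (BEHC), sending a 1 uses up a unit of energy and sending a 0 costs nothing. Energy arrives at random, and the battery holds one unit. The receiver sees the transmitted symbols without noise, but it cannot tell whether a 0 was chosen or was forced by an empty battery. The only parameter is the harvesting probability $q$, so it is natural to look for a formula for the capacity $C(q)$.

References [1], [2] give multi-letter capacity expressions for general finite-battery channels. Reference [3] converts the BEHC into a timing channel and, building on [4], [5], obtains a single-letter expression with infinite alphabets. It also derives a state leakage upper bound and an extended modulo encoding scheme, which are numerically very close for large $q$. Reference [6] constructs two sequences of finite convex programs, based on $Q$-graphs, that converge to $C(q)$ from above and below, and evaluates the capacity to six digits. These results leave open whether some finite expression is exact.

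Finite-letter formulas have been ruled out for whole classes of finite-state channels by uncomputability arguments [7]–[9]. Such arguments do not apply to the BEHC, whose capacity is computable by [6]. Reference [10] shows that the capacity of a one-bit MIMO channel is typically not a single analytic function of the power. That capacity is still the value of a finite-dimensional optimization.

In this paper, we prove that on an interval $(q_0,1)$ the BEHC capacity does not agree with an analytic function on any set of positive measure (Theorem 2). Finite-letter formulas are piecewise analytic, so none of them gives the capacity there. In particular, for almost every $q$ in this interval, every bound in the two sequences of [6] is strict. We also show that, as $q\to 1$, the two bounds of [3] agree to all polynomial orders in $1-q$, and we find the exponent of the error in the state leakage bound up to an additive constant (Theorem 1). We have not optimized $q_0$, and our proof places it extremely close to one.

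The source of the irregularity is as follows. In an optimal scheme, a transmission attempt that fails $s$ slots after the last 1 is repeated near slot $s\log\frac1{1-q}\big/C(q)$. Slots are integers, so infinitely many of these retry times change over every interval of $q$. The main work is to show that their effects on the capacity cannot cancel.

Our converse combines the state leakage idea of [3] with the usual dual bound on capacity [11]. Strategies described by attempt times appear in [6], and we randomize them by systematic sampling [12]. The removal of exceptional parameters by means of a high derivative is borrowed from KAM theory [13].

## II. Channel Model and Timing Representation

In slot $i$, the encoder knows its battery state $S_i\in\{0,1\}$ and sends a binary symbol $X_i\le S_i$. It then harvests $E_i$, where the $E_i$ are i.i.d. Bernoulli($q$), so that $S_{i+1}=\min\{S_i-X_i+E_i,1\}$. The decoder observes only the $X_i$.

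Rates are in nats. We write
$$r=1-q=e^{-L},\qquad \beta_j=\frac{r^j}{1-r^j},\qquad \Delta_j=\frac{H_2(r^j)}{1-r^j}=jL\beta_j-\log(1-r^j),$$
where $H_2$ is the binary entropy function. Throughout, $L\in[L_0,L_0+1]$, and $L_0$ exceeds a sufficiently large absolute constant. We regard $C$ as a function of $q$ or of $L$, as convenient.

The time between consecutive 1s is $T=Z+V$. Here $Z$ is the wait for energy, with $\Pr[Z\ge t]=r^t$, and the encoder chooses $V\ge1$ after seeing $Z$. By [3, Lemma 1 and Theorem 1],
$$C=\sup_{p(u),\,v(u,z)}\frac{I(U;T)}{\mathbb E[T]},\tag{1}$$
where the Shannon strategy $U$ is independent of $Z$ and $V=v(U,Z)$.

A *schedule* is an infinite set $A$ of positive integers, used as the strategy $T=\min\{a\in A:a>Z\}$. Let $A$ be a random schedule, independent of $Z$. For $s<t$, put
$$m(s,t)=(r^s-r^t)\Pr[s,t\text{ are consecutive in }A\cup\{0\}].$$
We call $(s,t)$ *used* if $m(s,t)>0$. The law of $T$ is $p_t=\sum_s m(s,t)$. An attempt at $t$ that follows a failure at $s$ fails with probability $r^{t-s}$, so the chain rule gives
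$$H(T|A)=\sum_{s<t}m(s,t)\Delta_{t-s}.\tag{2}$$

The state leakage bound $C_{UB}^{leakage}$ of [3] is the maximum of $(H(T)-\mathbb E[\Delta_T])/\mathbb E[T]$ over laws with $\Pr[T>t]\ge r^t$ for all $t$. The extended modulo rate $R_A^{ext}$ of [3] is the best rate obtained from the schedules $\{u,u+N,u+2N,\dots\}$, with $u\ge1$ random and $N$ fixed.

## III. Upper Bounds on the Capacity of the BEHC

### A. Refining the State Leakage Bound

For $\delta=(\delta_0,\delta_1,\dots)\in\ell^1$, let $w_s=\sum_{i<s}\delta_i$ and define
$$c_\delta(s,t)=\Delta_{t-s}-w_s+\beta_{t-s}(w_t-w_s),\qquad g_t(\delta)=\min_{0\le s<t}c_\delta(s,t).$$
A pair $(s,t)$ is *tight* for $\delta$ if it attains this minimum. Let $\Lambda(\delta)$ be the root $\lambda$ of
$$\sum_{t\ge1}e^{-\lambda t-g_t(\delta)}=1.$$
Each $g_t$ is concave in $\delta$, and $\|g(\delta)-g(\delta')\|_\infty\le\|\delta-\delta'\|_1$. Changing $g$ by at most $x$ in each coordinate moves the root by at most $x$. The root for $g=0$ is $\log2$.

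We have $(r^s-r^t)(c_\delta(s,t)-\Delta_{t-s})=r^tw_t-r^sw_s$, which telescopes along any schedule. Hence (2) gives, for every $\delta$,
$$H(T|A)=\sum_{s<t}m(s,t)c_\delta(s,t)\ \ge\ \langle p,g(\delta)\rangle,\tag{3}$$
with equality if and only if every used pair is tight.

**Lemma 1.** For every $\delta\in\ell^1$, $C\le\Lambda(\delta)$.

**Proof:** Let $\nu$ be the law of $T$ given $U=u$ in (1). Since $T>Z$, we have $\nu(T>t)\ge r^t$. Form a random set $A$ by including each $t$ independently with probability $\nu(t)/(\nu(T\ge t)-r^t)$. By induction on $t$, its output has law $\nu$, and in particular $A$ is almost surely infinite. By (3), $H(\nu)\ge\langle\nu,g(\delta)\rangle$.

Averaging over $u$ gives
$$I(U;T)\le H(T)-\mathbb E[g_T(\delta)]\le\Lambda(\delta)\,\mathbb E[T],\tag{4}$$
where the last step is the non-negativity of relative entropy. ∎

### B. Locating the Tight Pairs

For $j=t-s-1\ge1$, we have $c_\delta(s+1,t)-c_\delta(s,t)=D_\delta(s,t)-\delta_s$, where
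$$D_\delta(s,t)=\Delta_j-\Delta_{j+1}+\beta_j(w_t-w_{s+1})-\beta_{j+1}(w_t-w_s).$$
If $\|\delta\|_1\le1$, then $\frac12jLr^j\le D_\delta(s,t)\le2jLr^j$, so $D_\delta(s,t)$ is positive and strictly decreasing in $t$.

A *staircase* is a non-decreasing unbounded sequence of integers $\sigma(0),\sigma(1),\dots$ with $0\le\sigma(t)\le t/L_0$. We put $b(s)=\min\{t:\sigma(t)>s\}$, so that $b(s)\ge L_0(s+1)$.

**Lemma 2.** Let $\sigma$ be a staircase. Suppose that $\|\delta\|_1\le1$ and
$$D_\delta(s,b(s)+1)\le\delta_s\le D_\delta(s,b(s))\qquad\text{for all }s.\tag{5}$$
Then $(\sigma(t-1),t)$ is tight for every $t\ge1$. For $t\ge2$, every tight pair $(s,t)$ satisfies $\sigma(t-2)\le s\le\sigma(t)$.

**Proof:** If $s<\sigma(t-1)$, then $t\ge b(s)+1$. The increment $D_\delta(s,t)-\delta_s$ is then non-positive, and it is negative if $s<\sigma(t-2)$. If $s\ge\sigma(t-1)$, then $t\le b(s)$. The increment is then non-negative, and it is positive if $s\ge\sigma(t)$. ∎

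We also record a tail estimate, valid for complex $L$ within distance 1 of $[L_0,L_0+1]$. For $s\le t/L_0$,
$$|\Delta_{t-s}|,\ |\beta_{t-s}|\le e^{-3L_0t/4}.\tag{6}$$
At most $t$ indices $s$ have $b(s)=t$. Therefore, for all $n\ge0$ and $\delta\in\ell^1$,
$$\sum_{s\ge\sigma(n)}|D_\delta(s,b(s))|\le\varepsilon_n(1+\|\delta\|_1),\qquad \varepsilon_n=e^{-L_0(n+1)/2}.\tag{7}$$
Taking $n=0$ shows that the affine map $\delta\mapsto(D_\delta(s,b(s)))_s$ is a contraction of $\ell^1$, with constant at most $1/2$.

## IV. Achievable Rates for the BEHC

### A. A Schedule with a Prescribed Output Law

Let $p_t=e^{-\lambda t-g_t}$ be a probability distribution with $\|g\|_\infty\le0.01$, and let $P_t=\sum_{i>t}p_i$. Then $|\lambda-\log2|\le0.01$ and $|\log P_t+\lambda t|\le0.02$. In particular, for $t\ge1$, we have $P_t\ge e^{-t}>r^t$, and both $P_t$ and $p_t$ are at least $P_{t-1}/3$.

Set $F(0)=0$, and let $F(t)$ be the unique solution $x$ of
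$$P_t=r^t+q\sum_{s=0}^{t-1}r^s\,\big(1-x+F(s)\big)_+.\tag{8}$$
The right side equals $P_{t-1}$ at $x=F(t-1)$ and $r^t$ at $x=F(t-1)+1$. Thus $0<F(t)-F(t-1)<1$. Define
$$y(s,t)=1-F(t)+F(s),\qquad \sigma(t)=\min\{s:y(s,t)>0\},\qquad a_t=r^{-\sigma(t)}P_t.$$
We call $t$ *locked* if $\sigma(t)\ge1$ and $y(\sigma(t)-1,t)=0$. In this case $\sigma(t-1)<\sigma(t)$. Solving (8) gives
$$F(t)=\frac{1-a_t}{1-r^{t-\sigma(t)}}+\sum_{i=\sigma(t)}^{t-1}\pi_{t,i}F(i),\qquad \pi_{t,i}=\frac{qr^{i-\sigma(t)}}{1-r^{t-\sigma(t)}},\tag{9}$$
where $\sum_i\pi_{t,i}=1$.

Let $\theta$ be uniform on $(0,1)$. Let $A$ be the set of $t$ such that $(F(t-1),F(t)]$ contains a point of $\theta+\mathbb Z$.

**Lemma 3.** The set $A$ is almost surely a schedule, and its output law is $p$. Its used pairs are the $(s,t)$ with $\sigma(t-1)\le s\le\sigma(t)$, except for $(\sigma(t),t)$ when $t$ is locked. Moreover, $\sigma$ is a staircase, and for $t\ge1$,
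$$\frac r4\,t^{-(L+2)/\log L}\le a_t\le1,\qquad a_{t-1}\le3a_t,\qquad \sum_{i=\sigma(t)}^{t-1}r^{i-\sigma(t)}a_i\le\frac{4a_t}r,\tag{10}$$
$$\sigma(t)=\lambda t/L+O(\log(t+1)).\tag{11}$$

**Proof:** The set $A$ misses $(s,t]$ with probability $y(s,t)_+$. Conditioning on $Z$ and using (8) gives $\Pr[T>t]=P_t$, which also shows that $A$ is infinite.

For $s\ge1$, the pair $(s,t)$ is used exactly when the intervals $(F(s-1)+1,F(s)+1)$ and $(F(t-1),F(t))$ overlap. This means $y(s,t-1)>0>y(s-1,t)$. For $s=0$, the condition is $y(0,t-1)>0$. These are the stated pairs.

By (8), $P_t\le r^{\sigma(t)}$. Hence $a_t\le1$ and $\sigma(t)\le t/L$. The bound $a_{t-1}\le3a_t$ follows from $P_{t-1}\le3P_t$.

Let $f_t=F(t)-F(t-1)$. For $x\ge F(t-1)$, the right side of (8) has slope at most $r^{\sigma(t-1)}$ in absolute value. Thus $f_t\ge p_tr^{-\sigma(t-1)}\ge a_{t-1}/3$. Since $y(i,t)\ge f_i$ for $i>\sigma(t)$,
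$$P_t\ge q\sum_{i=\sigma(t)+1}^tr^if_i\ge\frac{qr}3\sum_{i=\sigma(t)}^{t-1}r^ia_i,$$
which gives the last bound in (10).

In particular, $a_t\ge\frac r4a_{\sigma(t)}$. The iteration $t\mapsto\sigma(t)$ reaches 0 in at most $1+\log t/\log L$ steps, and $a_0=1$. This proves the lower bound on $a_t$. Finally, (11) follows from $L\sigma(t)=\log a_t-\log P_t$. ∎

We call an index $s$ *free* if $b(s)$ is locked and $s=\sigma(b(s))-1$, and *tied* otherwise. If $s$ is tied, the pairs $(s,b(s))$ and $(s+1,b(s))$ are used. If $s$ is free, the pairs $(s,b(s))$ and $(s+1,b(s)+1)$ are used.

### B. Optimality of the Schedule

Let $\mathcal B=\{\delta:|\delta_s|\le e^{-L_0(s+1)}\text{ for all }s\}$. This is a compact convex subset of $\ell^1$, on which $\|g(\delta)\|_\infty\le0.01$.

**Lemma 4.** Let $\delta^*$ minimize $\Lambda$ on $\mathcal B$, and let $A$ be the schedule of Lemma 3 for $p_t=e^{-\Lambda(\delta^*)t-g_t(\delta^*)}$. Then $C=\Lambda(\delta^*)$, and the used pairs of $A$ are tight for every $\delta\in\ell^1$ with $\Lambda(\delta)=C$. In particular, $\delta^*$ satisfies (5), with equality on the right at every tied index.

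**Proof:** Let $\delta'$ be the fixed point of the contraction in Section III-B, for the staircase of $A$. By (6) and (7), $\delta'\in\mathcal B$. By Lemma 2 and the equations $\delta'_s=D_{\delta'}(s,b(s))$, all pairs with $\sigma(t-1)\le s\le\sigma(t)$ are tight for $\delta'$. Hence $H(T|A)=\langle p,g(\delta')\rangle$.

For $0<x<1$, we have $\Lambda((1-x)\delta^*+x\delta')\ge\Lambda(\delta^*)$. By the concavity of $g$, this implies
$$\sum_tp_t\,e^{-x(g_t(\delta')-g_t(\delta^*))}\ge1.$$
Letting $x\to0$ gives $\langle p,g(\delta')\rangle\le\langle p,g(\delta^*)\rangle$. Therefore
$$I(A;T)\ge H(p)-\langle p,g(\delta^*)\rangle=\Lambda(\delta^*)\,\mathbb E[T].$$
By (1) and Lemma 1, $A$ achieves $C=\Lambda(\delta^*)$. If $\Lambda(\delta)=C$, then (4) holds with equality for $U=A$, and so does (3). The last claim follows by applying tightness to the pairs listed after Lemma 3. ∎

### C. The Gap to the State Leakage Bound

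**Theorem 1.** For all $q$ sufficiently close to 1, with $r=1-q$,
$$r^{\log_2(1/r)+8}\ \le\ C_{UB}^{leakage}-C\ \le\ C_{UB}^{leakage}-R_A^{ext}\ \le\ r^{\log_2(1/r)-3}.$$

**Proof:** We have $g_t(0)=\Delta_t$. Let $\lambda_0=\Lambda(0)$ and $p_t=e^{-\lambda_0t-\Delta_t}$. This law maximizes the ratio defining the state leakage bound and satisfies its constraints, so $C_{UB}^{leakage}=\lambda_0$. Also, $\log2-\Delta_1\le\lambda_0\le\log2$, and hence $p_t\ge0.99\cdot2^{-t}$.

For the first inequality, let $n=\lceil\log_2(1/r)\rceil+5$, $x=r^n$ and $\delta=(x,0,0,\dots)$. Then $c_\delta(0,t)=\Delta_t+\beta_tx$, and $c_\delta(s,t)=\Delta_{t-s}-x$ for $s\ge1$. Since $\Delta_{t-1}-\Delta_t\ge2x$ for $2\le t\le n$, we get $g_t(\delta)=\Delta_t+\beta_tx$ for $t\le n$. For $t>n$, we have $g_t(\delta)\ge\Delta_t-x$. As $P_n\le2^{1-n}\le r/16$,
$$\sum_te^{-\lambda_0t-g_t(\delta)}\le1-p_1(1-e^{-rx})+P_n(e^x-1)\le1-\frac{rx}8.$$
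The derivative of this sum in $\lambda$ is bounded by an absolute constant near $\log2$. Thus $\Lambda(\delta)\le\lambda_0-r^{n+2}$, and Lemma 1 gives the first inequality.

For the last inequality, let $N=\lfloor\log_2(1/r)\rfloor-2$. Define $\rho_1,\rho_2,\dots$ recursively by
$$p_t=\rho_t(1-r^t)+(r^{t-N}-r^t)\sum_{1\le u<t,\ u\equiv t\ (\mathrm{mod}\ N)}\rho_u.$$
If $\rho_u\ge0$ for all $u<t$, then $\sum_{u<t}\rho_u\le1/q$. Since $p_t\ge r^{t-N}/q$ for $t>N$, it follows that $\rho_t\ge0$. Summing over $t$ gives $\sum_u\rho_u=1$.

Using $\{u,u+N,\dots\}$ with probability $\rho_u$ therefore produces the output law $p$. By (2), $H(T|A)\le\mathbb E[\Delta_T]+r\Delta_N$. Hence $R_A^{ext}\ge\lambda_0-r\Delta_N\ge\lambda_0-r^N$. ∎

## V. Non-Analyticity of the Capacity

**Theorem 2.** There is a $q_0<1$ with the following property. If $\varphi$ is real-analytic on an open subinterval of $(q_0,1)$, then $\{q:C(q)=\varphi(q)\}$ has Lebesgue measure zero. In particular, $C$ is analytic at no point of $(q_0,1)$.

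We argue by contradiction in the variable $L$. Suppose that $\lambda(L)$ is analytic and equals $C(L)$ on a set $\mathcal S$ of positive measure. Choose $L_0$ so that $L_0+\frac12$ is a density point of $\mathcal S$.

For $\delta\in\mathcal B$, the derivative of $c_\delta(s,t)$ in $L$ is $O(L_0e^{-L_0})$, uniformly in $s$ and $t$. By Lemma 4, $C$ is Lipschitz with a constant of this order, which then also bounds $|\lambda'|$ at the density point. We can therefore choose a compact interval $\mathcal J\subset[L_0,L_0+1]$ around this point on which $0.6\le\lambda\le0.8$ and
$$\kappa(L):=\frac{\lambda(L)}L-\lambda'(L)=-L\Big(\frac{\lambda(L)}L\Big)'>0.\tag{12}$$
We replace $\mathcal S$ by $\mathcal S\cap\mathcal J$.

Put $d=\lceil3L_0/\log L_0\rceil$. Since $L_0$ is large, $100d\le L_0$. We write $\partial$ for the derivative in $L$. From here on, constants $K$ and implied constants may depend on $L_0$, $\lambda$, $\mathcal J$, $\mathcal S$ and the order of a derivative, but not on times, levels or points of $\mathcal J$. Measure means outer Lebesgue measure.

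For each $L\in\mathcal S$, fix a minimizer $\delta^L$ in Lemma 4, with its associated $g^L,p^L,F^L,\sigma^L$. The *$n$-pattern* of $L$ consists of $\sigma^L(1),\dots,\sigma^L(n)$ and the set of locked times up to $n$. The locked times are determined by the free indices below $\sigma^L(n)$, so there are at most $2^{n+2n/L_0}\le e^n$ such patterns.

We first approximate $g^L$ by a smooth function for each pattern. We then find a point near which the pattern changes very slowly. At that point, analyticity will force the slope $\lambda/L$ in (11) to stay constant, contrary to (12).

### A. Smooth Approximation for a Fixed Pattern

**Lemma 5.** For all large $n$ and every $n$-pattern $\tau$, there is a smooth map $h^\tau:\mathcal J\to\ell^\infty$ such that $\|\partial^kh^\tau\|_\infty\le Ke^{4kn}$ for each $k\ge1$, and
$$\|h^\tau(L)-g^L\|_\infty\le e^{-L_0n/3}\qquad\text{whenever }L\in\mathcal S\text{ has pattern }\tau.$$

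**Proof:** Let $\mu$ be a vector indexed by the free $s<\sigma(n)$ of $\tau$. Define $\delta=\delta(L,\mu)$ by
$$\delta_s=\begin{cases}\mu_s,&s<\sigma(n)\text{ free},\\ D_\delta(s,b(s)),&s<\sigma(n)\text{ tied},\\ 0,&s\ge\sigma(n),\end{cases}\tag{13}$$
and let $G_t(L,\mu)=c_\delta(\sigma(\min\{t-1,n\}),t)$. By the contraction property, (13) has a unique solution. It is affine in $\mu$, and its linear part has norm at most 2. Thus $G=G^0(L)+W(L)\mu$, where $G^0\in\ell^\infty$ and $W:\ell^1\to\ell^\infty$ are holomorphic and uniformly bounded in a fixed complex neighborhood of $\mathcal J$. We use three properties of $G$.

First, suppose that $L\in\mathcal S$ has pattern $\tau$, and let $\mu^L$ be the corresponding free coordinates of $\delta^L$. By Lemma 4, $\delta^L$ satisfies the first two lines of (13). By (5) and (7), it satisfies the third line up to an $\ell^1$ error of $2\varepsilon_n$. The contraction property, Lemma 2 and (6) give
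$$\|\delta(L,\mu^L)-\delta^L\|_1+\|G(L,\mu^L)-g^L\|_\infty\le K\varepsilon_n.\tag{14}$$

Second, for the same $L$, consider a used pair $(s,t)$. If $t\le n$, the tie equations give $c_\delta(s,t)=G_t$. If $t>n$, then $s\ge\sigma(n)$, and $c_\delta(s,t)-G_t=\Delta_{t-s}-\Delta_{t-\sigma(n)}$ does not depend on $\mu$. The sum in (3) does not depend on $\delta$, so
$$\langle p^L,W(L)\mu\rangle=0\qquad\text{for all }\mu.\tag{15}$$

Third, let $L\in\mathcal J$ be arbitrary, let $s<\sigma(n)$ be free, and let $t=b(s)$. Then
$$G_{t+1}-G_t=c_\delta(s+1,t+1)-c_\delta(s,t)=-(1+\beta_{t-s})\mu_s+\beta_{t-s}\delta_t.$$
Distinct free indices have distinct times $t$. Taking linear parts and summing over $s$ gives
$$\sum_{t\le n+1}|(W\mu)_t|\ge\tfrac14\|\mu\|_1.\tag{16}$$

Now fix a smooth function $\chi$ that equals $e^{-x}$ on $[-1,1]$, with $\chi''$ positive everywhere and constant on each of $(-\infty,-2]$ and $[2,\infty)$. Let
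$$\Phi(L,\mu)=\sum_te^{-\lambda(L)t}\chi(G_t(L,\mu)).$$
By (16), its Hessian in $\mu$ is at least $e^{-n}\|\cdot\|_1^2$ for large $n$. It therefore has a unique minimizer $\hat\mu(L)$, which is smooth and satisfies $\|\hat\mu\|_1\le Ke^n$. Set $h^\tau(L)=G(L,\hat\mu(L))$.

If $L$ has pattern $\tau$, then (14) and (15) give $\|\nabla_\mu\Phi(L,\mu^L)\|_\infty\le K\varepsilon_n$. Hence $\|\hat\mu(L)-\mu^L\|_1\le Ke^n\varepsilon_n$, which proves the approximation claim.

A partial derivative of $\nabla_\mu\Phi$ that involves $i$ differentiations in $L$ has norm at most $K(1+\|\mu\|_1)^{\max\{i,1\}}$. Differentiating $\nabla_\mu\Phi(L,\hat\mu(L))=0$ a total of $k$ times therefore gives
$$\|\partial^k\hat\mu\|_1\le Ke^n\max\Big\{e^{n\max\{i,1\}}\prod_j\|\partial^{k_j}\hat\mu\|_1\Big\},$$
where the maximum is over $i+\sum_jk_j=k$ with $1\le k_j<k$. By induction, $\|\partial^k\hat\mu\|_1\le Ke^{(4k-2)n}$. This proves the derivative claim. ∎

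These derivative bounds grow with $n$. We next make them uniform by discarding rare patterns. Partition $\mathcal J$ into $2^{20n}$ equal intervals, so that the partitions are nested. An *$n$-cell* is the set of points of $\mathcal S$ that lie in a given interval and have a given $n$-pattern. There are at most $e^{15n}$ such cells.

**Lemma 6.** There are a set $\mathcal E\subset\mathcal S$ of positive measure and an integer $\bar n$ such that the following holds for $n\ge\bar n$. If an $n$-cell with interval $\mathcal I$ and pattern $\tau$ meets $\mathcal E$, then it has measure at least $e^{-16n}$, and $\|\partial^kh^\tau\|_\infty\le K$ on $\mathcal I$ for $0\le k\le d$.

**Proof:** The $n$-cells of measure below $e^{-16n}$ have total measure at most $e^{-n}$. Remove them for all $n\ge\bar n$, with $\bar n$ so large that the remaining set $\mathcal E$ has positive measure.

Take a cell as in the statement, with $n>\bar n$. Let $\tau'$ be its $(n-1)$-pattern, and let $R$ be any coordinate of $h^\tau-h^{\tau'}$. The cell contains $2d+1$ points at mutual distances at least $e^{-16n}/K$. At these points, $|R|\le Ke^{-L_0n/3}$ by Lemma 5.

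Interpolate $R$ at these points by a polynomial of degree at most $2d$, and bound the remainder by Rolle's theorem. For $k\le d$, this gives on $\mathcal I$
$$|\partial^kR|\le Ke^{-L_0n/3}e^{32dn}+K\,2^{-20n(d+1)}e^{4(2d+1)n}\le Ke^{-n}.$$
We sum this bound over the nested cells from level $\bar n+1$ to level $n$. Only finitely many functions occur at level $\bar n$, so the claim follows. ∎

### B. Motion of the Retry Times

Fix $L_*\in\mathcal E$ and a large $n$. Let $\mathcal I$ and $\tau$ be the interval and the pattern of its $n$-cell. Let $\sigma$ and $a_t$ be the sequences of Lemma 3 at $L_*$.

For $L\in\mathcal I$ and $g\in\ell^\infty$, define $F^\sigma(t;L,g)$ by the recursion (9), with this fixed $\sigma$, with $r=e^{-L}$, and with $a_t$ replaced by
$$e^{L\sigma(t)}\sum_{i>t}e^{-\lambda(L)i-g_i}.\tag{17}$$
Let $\hat F(t)=F^\sigma(t;L,h^\tau(L))$, a smooth function of $L\in\mathcal I$.

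**Lemma 7.** The following hold for all large $n$, uniformly in $L_*\in\mathcal E$.

(a) If $t\le n^3$ and $L$ lies in the $n$-cell of $L_*$, then $F^\sigma(t;L,g^L)$ is within $e^{-L_0n/4}$ of the value of $\hat F(t)$ at $L$, and within $e^{-2n}$ of $F^{L_*}(t)$.

(b) If $n<t\le n^3$ and $s\in\{\sigma(t)-1,\sigma(t)\}$, then $|\partial^d(\hat F(t)-\hat F(s))|\ge1$ on $\mathcal I$.

**Proof:** All times below are at most $n^3$. We write $\kappa=\kappa(L_*)$ and $r_*=e^{-L_*}$. By (10) and the choice of $d$,
$$a_t\ge(t+1)^{-d/2}/K.\tag{18}$$

Let $\hat a_t$ be (17) with $g=h^\tau(L)$. By Lemma 6, it is $e^{L\sigma(t)-\lambda(L)t}$ times a factor that is bounded above and below and has bounded derivatives up to order $d$. Since $|\mathcal I|\le2^{-20n}$, we have $|\hat a_t/a_t-1|\le0.01$ on $\mathcal I$. Using (11), we obtain for $1\le k\le d$
$$\partial^k\hat a_t=\hat a_t\big[(\kappa t)^k+O(t^{k-1}\log(t+1))\big].\tag{19}$$

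We next bound the contribution of earlier times to (9). There is a constant $\bar t$ such that, for $t\ge\bar t$, $\gamma\in[d-1,d]$ and $k\le d$,
$$\sum_i\pi_{t,i}a_i(i+1)^\gamma\le\frac{a_tt^\gamma}{100},\qquad \sum_i|\partial^k\pi_{t,i}|\,a_i(i+1)^\gamma\le Ka_tt^\gamma\log^{2d}t.\tag{20}$$
Indeed, on $\mathcal I$ we have $\pi_{t,i}\le2r_*^{i-\sigma(t)}$ and $|\partial^k\pi_{t,i}|\le K(1+i-\sigma(t))^kr_*^{i-\sigma(t)}$. By (18), the terms with $i-\sigma(t)>\log^2t$ contribute $o(a_t)$. The other terms have $i+1\le2t/L_0$. For these, we apply the last bound in (10) together with
$$8e^{L_0+1}(2/L_0)^{d-1}\le1/200,$$
which holds by the choice of $d$. This proves (20).

Differentiating (9) gives
$$\partial^k\hat F(t)=B_{k,t}+\sum_i\pi_{t,i}\,\partial^k\hat F(i),\tag{21}$$
where
$$B_{k,t}=\partial^k\frac{1-\hat a_t}{1-r^{t-\sigma(t)}}+\sum_{j=1}^k\binom kj\sum_i\partial^j\pi_{t,i}\;\partial^{k-j}\hat F(i).$$
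Let $\gamma_k=d-1+k/d$, which is strictly increasing and satisfies $\gamma_k\ge k$ for $k\le d$. We claim that
$$|\partial^k\hat F(t)|\le Ka_t(t+1)^{\gamma_k},\qquad 0\le k\le d.\tag{22}$$
If this holds for all lower orders, then (20) shows that the double sum in $B_{k,t}$ is $o(a_tt^{\gamma_k})$. The first term of $B_{k,t}$ is $O(a_tt^{\gamma_k})$ by (18) and (19). The values with $t<\bar t$ are uniformly bounded. Thus (22) follows from (21) and the first bound in (20), by induction on $t$.

For (a), replacing $h^\tau(L)$ by $g^L$ changes (17) by at most $Ke^{-L_0n/3}$. The weights in (9) sum to one, so $F^\sigma(t)$ changes by at most $Kte^{-L_0n/3}$. This is the first claim. The second follows from the first, applied at $L$ and at $L_*$, together with (22) for $k=1$ and $|\mathcal I|\le2^{-20n}$.

For (b), let $Y_t=a_t(\kappa t)^d$. After enlarging $\bar t$, the estimates above give $|B_{d,t}+Y_t|\le Y_t/10$ for $t\ge\bar t$. Let $K'$ bound $|\partial^d\hat F(t)|$ for $t<\bar t$. By (20), (21) and induction,
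$$|\partial^d\hat F(t)|\le2Y_t+K'.$$
Substituting this back into (21) gives $|\partial^d\hat F(t)|\ge0.88\,Y_t-K'$ for $t\ge\bar t$.

Since $\pi_{t,\sigma(t)}\ge1/2$, (20) gives $Y_{\sigma(t)}\le Y_t/50$, and (10) then gives $Y_{\sigma(t)-1}\le3Y_t/50$. Hence $|\partial^d\hat F(s)|\le0.12\,Y_t+K'$. By (18), $Y_t\to\infty$ uniformly, which proves (b). ∎

### C. A Point with a Stable Pattern

**Lemma 8.** There are a point $L_*\in\mathcal E$ with finitely many locked times, and integers $n_k,t_k\to\infty$ with $t_k/n_k\to\infty$, such that all points in the $n_k$-cell of $L_*$ have the same $t_k$-pattern.

**Proof:** Let $M=\lfloor L_0/2\rfloor$, so that $17d<M\le(17d)^2$. For a large $n_0$, put
$$n_k=n_0(17d)^k,\qquad t_k=n_0M^k.$$
Then $n_k\le t_k<t_{k+1}\le n_k^3$.

For $t>n_0$, define the *margin* of $L\in\mathcal S$ at $t$ as $\min\{y(\sigma(t),t),\,-y(\sigma(t)-1,t)\}$, computed at $L$. It vanishes exactly when $t$ is locked. Let $\mathcal E_0=\mathcal E$. Let $\mathcal E_{k+1}$ be the set of points of $\mathcal E_k$ whose margin is at least $e^{-n_{k+1}}$ at every $t\in(t_k,t_{k+1}]$.

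We first show that if $L_*\in\mathcal E_k$, then every $L$ in its $n_k$-cell has the same $t_k$-pattern. Let $\sigma=\sigma^{L_*}$. For $t\le n_k$, we have $F^L(t)=F^\sigma(t;L,g^L)$. Suppose that this identity holds at all times before some $t\in(n_k,t_k]$, and let $x=F^\sigma(t;L,g^L)$. The margin of $L_*$ at $t$ is at least $e^{-n_k}$, so Lemma 7(a) gives
$$1-x+F^L(\sigma(t))>0>1-x+F^L(\sigma(t)-1).$$
Thus $x$ solves (8) at $L$, we have $\sigma^L(t)=\sigma(t)$, and $t$ is not locked. This completes the induction.

We next bound the measure of $\mathcal E_k\setminus\mathcal E_{k+1}$. Group its points by their $n_k$-cell, by a time $t\in(t_k,t_{k+1}]$ at which the margin is too small, and by the value $\sigma^L(t)$. There are at most $e^{15n_k}n_k^6$ groups. In each group, choose a representative, and use it to define $\sigma$ and $\hat F$ as in Section V-B, with $n=n_k$.

For $L$ in the group, $F^L(i)=F^\sigma(i;L,g^L)$ for $i\le t_k$, and both sides are at most $i+1$ in absolute value for $i\le t$. Since $\sigma(t)\le t_k/2$, (9) gives
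$$|F^L(t)-F^\sigma(t;L,g^L)|\le Kt\,e^{-L_0t_k/2}.$$
Together with Lemma 7(a), this shows that $|1-\hat F(t)+\hat F(s)|\le2e^{-n_{k+1}}$ at $L$, for some $s\in\{\sigma(t)-1,\sigma(t)\}$.

If $|\partial^df|\ge1$ on an interval, then $\{|f|\le\eta\}$ has measure at most $K\eta^{1/d}$. This follows by taking the divided difference of $f$ at $d+1$ well-separated points of that set. By Lemma 7(b), each group therefore has measure at most $Ke^{-17n_k}$. For large $n_0$, the set $\mathcal E_k\setminus\mathcal E_{k+1}$ thus has measure at most $e^{-n_k}$.

We take $n_0$ so large that $\sum_ke^{-n_k}$ is less than the measure of $\mathcal E$. Then $\bigcap_k\mathcal E_k$ is non-empty, and any of its points satisfies the lemma. ∎

### D. Proof of Theorem 2

Take $L_*$ from Lemma 8. By Lemma 6, its $n_k$-cell contains a point $L_k$ with
$$e^{-16n_k}/3\le|L_k-L_*|\le2^{-20n_k},\qquad k\ge1.$$
Call a sequence *negligible* if it is $O(|L_k-L_*|^j)$ for every $j$. Since $t_k/n_k\to\infty$, the sequence $\varepsilon_{t_k}$ is negligible.

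A function analytic near $L_*$ either vanishes identically or has a non-zero leading Taylor term. Consequently, if its values at $L_k$ are negligible, it vanishes near $L_*$. If they are non-negative up to a negligible error, they are non-negative for all large $k$.

We repeat the construction (13) with $n=\infty$, using the entire pattern of $L_*$. There are finitely many free indices, so $\mu$ is finite-dimensional. The proof of (16) shows that $\Phi$ is strongly convex in $\mu$ with a fixed constant. At $L_*$, (15) holds and the error in (14) is zero. Hence $G(L_*,\hat\mu(L_*))=g^{L_*}$, and all its coordinates lie in $[-0.01,0.01]$, where $\chi$ is analytic. By the analytic implicit function theorem, $\hat\mu(L)$ and $\hat\delta(L)=\delta(L,\hat\mu(L))$ are analytic near $L_*$.

The point $L_k$ has the same $t_k$-pattern as $L_*$. By (6) and (7), the affine maps $\delta$ and $G$ for $n=\infty$ and for $n=t_k$ differ by $O(\varepsilon_{t_k}(1+\|\mu\|_1))$. Thus (14) and (15) hold at $L_k$ for the $n=\infty$ maps, with negligible errors. By strong convexity, both
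$$\|\hat\delta(L_k)-\delta^{L_k}\|_1\qquad\text{and}\qquad\|G(L_k,\hat\mu(L_k))-g^{L_k}\|_\infty$$
are negligible.

This has two consequences. First, $\Phi(L_k,\hat\mu(L_k))-1$ is negligible, and so
$$\sum_te^{-\lambda(L)t-G_t(L,\hat\mu(L))}=1\qquad\text{for all }L\text{ near }L_*.\tag{23}$$
Second, for the staircase $\sigma^{L_*}$, the vector $\hat\delta(L_k)$ satisfies (5) at the finitely many free indices up to negligible errors. It therefore satisfies these inequalities exactly when $k$ is large. At the tied indices, (5) holds by construction.

Fix such a $k$. By Lemma 2, $g(\hat\delta(L_k))=G(L_k,\hat\mu(L_k))$. By (23), $\Lambda(\hat\delta(L_k))=\lambda(L_k)=C(L_k)$. Lemma 4 now shows that the used pairs $(\sigma^{L_k}(t-1),t)$ are tight for $\hat\delta(L_k)$. Applying Lemma 2 once more gives
$$\sigma^{L_*}(t-2)\le\sigma^{L_k}(t-1)\le\sigma^{L_*}(t)\qquad\text{for all }t\ge2.$$
We divide by $t$ and use (11), obtaining $\lambda(L_k)/L_k=\lambda(L_*)/L_*$. Since $L_k\ne L_*$, this contradicts (12). ∎

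### E. Finite-Letter Formulas

By a *finite-letter formula*, we mean a function of $q$ whose graph is described by a first-order formula over the reals, using $+$, $\times$, $<$, $\exp$ and finitely many real constants. This includes expressions built from arithmetic operations, exponentials and logarithms, and roots of equations of this kind. It also includes finitely nested suprema and infima of entropies and mutual informations over distributions on fixed finite alphabets, under polynomial or entropic constraints. Each $Q$-graph bound in [6] is such a formula, with rational constants.

**Corollary 1.** Every finite-letter formula differs from $C(q)$ at almost every $q\in(q_0,1)$ at which it is defined. For almost every $q\in(q_0,1)$, no finite-letter formula with rational constants takes the value $C(q)$ at $q$. In particular, at almost every such $q$, none of the upper or lower bounds of [6] is tight.

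**Proof:** The real exponential field with restricted analytic functions is o-minimal and has analytic cell decomposition [14]. In particular, a function of one variable definable in it is real-analytic on its domain outside a finite set. This applies to every finite-letter formula, so Theorem 2 gives the first claim. The second follows because there are countably many formulas with rational constants. ∎

## VI. Conclusion

For the noiseless unit-battery BEHC with $q$ close to one, the state leakage bound and the extended modulo rate can be improved only by a super-polynomially small amount in $1-q$, and the former always can be improved. The exact capacity is nowhere analytic in this range, so the known infinite descriptions of it cannot be replaced by a finite-letter formula.

Our proof uses the closeness of $q$ to one to control the optimal schedule, and to make the number of patterns small compared with the accuracy of their approximations. The growth of the retry times suggests that Theorem 2 may hold wherever $C(q)<\log\frac1{1-q}$. We have not proved this, and the regularity of $C$ on $(0,q_0]$ remains open.
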